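# Generating Rectifiable Measures through ReLU Neural Networks with Exact Lipschitz Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of generating measures on Lipschitz graphs through ReLU neural networks without increasing the Lipschitz constant. Riegler, Bühler, Pan, and Bölcskei attain Wasserstein error $\varepsilon$ for $m$-rectifiable measures by replacing the underlying Lipschitz mapping with a network that has $O(\varepsilon^{-m})$ linear regions and depends on the mapping only through its last layer. This step inflates the Lipschitz constant by a factor depending on $m$. We prove that the factor cannot be removed at the same rate. For Euclidean norms, in dimension and codimension at least four, every choice of target-independent hidden layers needs at least a constant times $\varepsilon^{-3m/2}$ linear regions, and this order is attained. For the networks of Riegler et al. and Lipschitz constants with respect to the $p$-norm, we find the exact size exponent for all $p$. It equals $2m$ for $p=\infty$, it equals $m(1/2+1/p)$ for $1<p<2$ and $m\ge3$, and it equals $m$ in the remaining cases, with an unavoidable logarithmic factor unless $p=1$. Finally, we construct hidden layers of constant depth with $O(\varepsilon^{-m})$ nonzero weights that preserve all of these Lipschitz constants.

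## 1 Introduction

ReLU neural networks can turn a uniform random variable into a Wasserstein approximation of any probability measure on a cube [3, 13], and the required size is governed by the intrinsic dimension of the measure [16]. Riegler, Bühler, Pan, and Bölcskei [14] proved such a result, with quantized weights, for measures $f\#\mu$, where $f$ is Lipschitz and $\mu$ lives on a compact subset of $\mathbb R^m$. They generate the latent measure $\mu$ by a space-filling network and replace $f$ with a second network $\Phi$. Both networks have $O(\varepsilon^{-m})$ nonzero weights, and the exponent $m$ is optimal in the sense of metric entropy.

The network $\Phi$ is a linear combination of spike functions on a grid of spacing $1/N$, as in [10, 18], and only its last layer depends on $f$. The argument in [14] rests on a bound for the Lipschitz constant of $\Phi$. With respect to the $1$-norm, interpolation by spike functions does not increase this constant [10], [14, Theorem 1]. With respect to the maximum norm, which is the norm used for the measures, the bound in [14, Corollary 2] is
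$$\operatorname{Lip}(\Phi)\le m(\operatorname{Lip}(f)+1).$$
We ask how far this can be improved. The ideal bound $\operatorname{Lip}(\Phi)\le\operatorname{Lip}(f)$ would keep the generated measure in the class of the target, and it would survive composition. The standard recipe of mollifying, interpolating, and rescaling achieves it with $N\asymp\varepsilon^{-2}$, that is, with size exponent $2m$. For $p$-norms with $p>1$, we know of no earlier result that improves on this recipe for these networks or excludes $N\asymp\varepsilon^{-1}$.

We consider measures on graphs of $1$-Lipschitz mappings $f:[0,1]^m\to\mathbb R^d$. We require the generated measure to lie on the graph of a $(1+\eta)$-Lipschitz network, and leave the latent measure free.

Our main result concerns Euclidean norms and arbitrary hidden layers that do not depend on the target. For $m,d\ge4$, the least possible number of linear regions is
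$$P(\varepsilon,\eta)\asymp\big(\varepsilon\sqrt{\varepsilon+\eta}\big)^{-m}.\tag{1}$$
Exact Lipschitz control therefore raises the exponent from $m$ to $3m/2$. The lower bound makes no assumption on depth, on weights, or on the sizes and aspect ratios of the regions. An exponent strictly larger than $m$ persists for all $m,d\ge2$.

Our second result concerns the hidden layers of [14] and the Lipschitz constants defined there, with the $p$-norm on $\mathbb R^m$ and the maximum norm on $\mathbb R^d$. For $\eta=0$ and $m\ge2$, the required grid resolution is as follows.

| Norm on $\mathbb R^m$ | Order of $N$ | Size exponent |
|---|---|---|
| $p=1$ | $\varepsilon^{-1}$ | $m$ |
| $1<p<2$ and $m\ge3$ | $\varepsilon^{-1/2-1/p}$, up to a factor $\log(1/\varepsilon)$ | $m(1/2+1/p)$ |
| all other cases with $1<p<\infty$ | $\varepsilon^{-1}\log(1/\varepsilon)$ | $m$ |
| $p=\infty$ | $\varepsilon^{-2}$ | $2m$ |

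Thus the known case $p=1$ is the only one in which exact control is free for these networks.

Our third result shows that other hidden layers, still of constant depth, achieve exact control with $O(\varepsilon^{-m})$ nonzero weights. By (1), such layers must have polynomially more regions than weights.

The main idea behind (1) is to take a mapping that is an isometry along a random subspace and oscillates in an orthogonal direction. The isometric part exhausts the Lipschitz budget, so the oscillating component of the network has to be almost constant along the subspace. This component is also affine along the longest axis of every region. A Fourier estimate shows that the two properties are compatible only if most regions are very short. The upper bounds for $1<p<\infty$ come from a soft minimum of cones, whose curvature is large only where its gradient has room to spare.

Obstructions caused by the directions of a mesh are known for convexity constraints [5], in finite element locking [2], and for the total variation [4, 11]. Section 4.2 uses the same mechanism. The average over directions in Lemma 5 is the $L_2$-argument familiar from $k$-plane transforms [6] and velocity averaging [7]. The soft minimum is a classical smoothing device, see [12], and the multiplication networks in the appendix follow [8, 17]. Density of networks with prescribed Lipschitz constant was shown in [1].

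Two gaps remain: the logarithm in the second row of the table, and the exact order in (1) when $\min\{m,d\}\le3$. Our lower bounds do not cover hidden layers that are adapted to $f$.

Section 2 fixes the setting and reduces the problem to uniform approximation. Section 3 contains the upper bounds for spike networks, and Section 4 the lower bounds. Section 5 presents the networks of optimal connectivity. An auxiliary construction is deferred to Appendix A.

### 1.1 Notation

Throughout, $m\ge2$, $d\ge1$, and $\mathcal I=[0,1]^m$. We write $|\cdot|$ for the Euclidean norm and for volume, $e_i$ for the coordinate vectors, $\partial_v=v\cdot\nabla$, and $\|g\|=\sup_{x\in\mathcal I}|g(x)|$. The exponent conjugate to $p$ is $q$. The symbol $\#$ denotes push-forward, and $W_1$ is the $1$-Wasserstein distance for the maximum norm. The connectivity $\mathcal M(\Psi)$ of a ReLU neural network $\Psi$ is its number of nonzero weights.

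The Lipschitz constant $\operatorname{Lip}(\cdot)$ refers to one of two settings:

- the *$p$-setting*, $1\le p\le\infty$, with the $p$-norm on $\mathbb R^m$ and the maximum norm on $\mathbb R^d$;
- the *Euclidean setting*, with $d\ge2$ and the Euclidean norm on both spaces.

Positive constants $c,C$ depend only on $m,d,p$ and may change from line to line, and $\asymp$ means equality up to such constants. We always have $\varepsilon\in(0,1]$, $\eta\in[0,1]$, and
$$t=\varepsilon+\eta.$$

## 2 Measures on Lipschitz Graphs

We first separate the part of a network that is fixed from the part that depends on the target.

**Definition 1.** By *hidden layers* we mean a ReLU neural network $\Psi:\mathbb R^m\to\mathbb R^M$, with $M$ arbitrary. The set $\mathcal V(\Psi)$ consists of all mappings $W\circ\Psi|_{\mathcal I}$ with $W:\mathbb R^M\to\mathbb R^d$ affine. The *number of linear regions* $\mathcal P(\Psi)$ is the least number of closed convex sets with disjoint interiors that cover $\mathcal I$ and on each of which $\Psi$ is affine.

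The hidden layers in [14] are $\Psi_N=(\phi(N\cdot-k))_{k\in\{0,\dots,N\}^m}$, where
$$\phi(x)=\max\{1+\min\{x_1,\dots,x_m,0\}-\max\{x_1,\dots,x_m,0\},\,0\}.$$
We call the elements of $\mathcal V(\Psi_N)$, and their components, *spike networks of resolution $N$*. We use the following facts from [14, Theorem 1 and its proof].

(a) The depth of $\Psi_N$ depends only on $m$, and $\mathcal M(\Psi_N)\asymp N^m$.

(b) Spike networks are continuous and affine on each of the $m!\,N^m$ simplices
$$\{x:1\ge Nx_{\pi(1)}-k_{\pi(1)}\ge\dots\ge Nx_{\pi(m)}-k_{\pi(m)}\ge0\},$$
where $\pi$ is a permutation and $k\in\{0,\dots,N-1\}^m$.

(c) The interpolant $I_Ng=\sum_kg(k/N)\phi(N\cdot-k)$ satisfies $\|I_Ng-g\|\le C\operatorname{Lip}(g)/N$. On each simplex, $\partial_iI_Ng$ is the difference quotient of $g$ along an edge, parallel to $e_i$, of the grid cube containing the simplex.

For a Lipschitz mapping $f:\mathcal I\to\mathbb R^d$ and a Borel probability measure $\mu$ on $\mathcal I$, set $\nu_{f,\mu}=(\mathrm{id},f)\#\mu$. This is an $m$-rectifiable measure on $\mathbb R^{m+d}$ in the sense of [14], and every probability measure on the graph of $f$ has this form.

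**Definition 2.** The hidden layers $\Psi$ are *$(\varepsilon,\eta)$-sufficient* if, for every $f$ with $\operatorname{Lip}(f)\le1$ and every $\mu$, there are a $\Phi\in\mathcal V(\Psi)$ and a probability measure $\mu'$ on $\mathcal I$ such that
$$\operatorname{Lip}(\Phi)\le1+\eta\qquad\text{and}\qquad W_1(\nu_{f,\mu},\nu_{\Phi,\mu'})\le\varepsilon.$$

Since $\mu'$ is unrestricted, our lower bounds do not depend on how it is generated. In the upper bounds, one can generate it from Lebesgue measure on $[0,1]$, up to an additional error $C\varepsilon$, with $O(\varepsilon^{-m})$ further weights [14, Corollary 8].

**Lemma 1.** There are constants $c_0,C_1>0$ with the following properties.

(i) Suppose that every $f$ with $\operatorname{Lip}(f)\le1$ admits a $\Phi\in\mathcal V(\Psi)$ with $\|f-\Phi\|\le c_0\varepsilon$ and $\operatorname{Lip}(\Phi)\le1+\eta+c_0\varepsilon$. Then $\Psi$ is $(\varepsilon,\eta)$-sufficient.

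(ii) If $\Psi$ is $(\varepsilon,\eta)$-sufficient, then every $f$ with $\operatorname{Lip}(f)\le1$ admits a $\Phi\in\mathcal V(\Psi)$ with $\|f-\Phi\|\le C_1\varepsilon$ and $\operatorname{Lip}(\Phi)\le1+\eta$.

*Proof.* For (i), set $\tilde\Phi=\Phi(0)+(1-2c_0\varepsilon)(\Phi-\Phi(0))$. If $c_0$ is small, then
$$\operatorname{Lip}(\tilde\Phi)\le1+\eta-c_0\varepsilon\qquad\text{and}\qquad\|f-\tilde\Phi\|\le\varepsilon/2.\tag{2}$$
The claim follows from $W_1(\nu_{f,\mu},\nu_{\tilde\Phi,\mu})\le\|f-\tilde\Phi\|$.

For (ii), let $\mathcal K=\{\Phi\in\mathcal V(\Psi):\operatorname{Lip}(\Phi)\le1+\eta\}$, which is convex. For $\Phi\in\mathcal K$, the function $(x,y)\mapsto|y-\Phi(x)|$ is $C$-Lipschitz and vanishes on the graph of $\Phi$. Therefore,
$$\int|f-\Phi|\,d\mu\le C\,W_1(\nu_{f,\mu},\nu_{\Phi,\mu'})\qquad\text{for all }\mu,\mu'.$$
The left-hand side is continuous and convex in $\Phi$, and weakly continuous and affine in $\mu$. The probability measures on $\mathcal I$ form a compact convex set, so the minimax theorem [15] gives
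$$\inf_{\Phi\in\mathcal K}\|f-\Phi\|=\sup_\mu\inf_{\Phi\in\mathcal K}\int|f-\Phi|\,d\mu\le C\varepsilon.\qquad\square$$

Coordinatewise clipping onto $\mathcal I$ is $1$-Lipschitz in every $p$-norm. Composing with it, we regard $f$ as a bounded mapping on $\mathbb R^m$ with the same Lipschitz constant.

## 3 Approximation by Spike Networks

This section constructs spike networks with Lipschitz constant close to one. For $\sigma>0$, let $\varrho_\sigma$ be the probability density on $\mathbb R^m$ proportional to $e^{-|x|/\sigma}$. It satisfies $|\nabla\varrho_\sigma|\le\varrho_\sigma/\sigma$.

The first lemma shows that the loss under interpolation is governed by mixed second derivatives alone.

**Lemma 2.** Consider the $p$-setting and put $C_0=e^{\sqrt m}$. Let $g:\mathbb R^m\to\mathbb R$ be Lipschitz, with bounded weak derivatives $\partial_i\partial_jg$ for $i\ne j$. Suppose that, for every $v$ with $\|v\|_p=1$,
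$$\partial_vg+\frac{C_0}N\sum_{i\ne j}|v_i|\,|\partial_i\partial_jg|\le L\qquad\text{almost everywhere}.\tag{3}$$
Then $\Phi=I_N(g*\varrho_{1/N})$ satisfies $\operatorname{Lip}(\Phi)\le L$ and $\|\Phi-g\|\le CL/N$.

*Proof.* By (3), $\operatorname{Lip}(g)\le L$, which yields the error bound.

Set $G=g*\varrho_{1/N}\in C^2$, and fix a simplex in a grid cube $Q$. By (c), the value of $\partial_i\Phi$ on this simplex is the mean of $\partial_iG$ over an edge of $Q$ parallel to $e_i$. Compare each $x\in Q$ with the point of that edge having the same $i$-th coordinate. This gives
$$\Big|\partial_i\Phi-\frac1{|Q|}\int_Q\partial_iG\Big|\le\frac1N\sum_{j\ne i}\max_Q|\partial_i\partial_jG|.$$
For $x,x'\in Q$, we have $\varrho_{1/N}(x'-\cdot)\le C_0\varrho_{1/N}(x-\cdot)$. Hence
$$\max_Q|\partial_i\partial_jG|\le C_0\,\big(|\partial_i\partial_jg|*\varrho_{1/N}\big)(x)\qquad\text{for all }x\in Q.$$
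It follows that $\partial_v\Phi$ is at most the mean over $Q$ of the left-hand side of (3) convolved with $\varrho_{1/N}$. Thus $\partial_v\Phi\le L$ on every simplex. $\square$

The next lemma bounds the covariance of a random vector in the dual ball whose mean is close to the boundary.

**Lemma 3.** Let $1<p<\infty$. Set $\theta=1/2+1/q$ if $p<2$ and $m\ge3$, and $\theta=1$ otherwise. Let $\|v\|_p=1$, let $\zeta$ be a random vector with $\|\zeta\|_q\le1$, and put $D=1-v\cdot\zeta\ge0$. Then
$$|v_i|\,|\operatorname{Cov}(\zeta_i,\zeta_j)|\le C(\mathbb ED)^\theta\qquad\text{for }i\ne j.$$

*Proof.* Set $\xi_i=\operatorname{sgn}(v_i)|v_i|^{p-1}$ and $\delta=\zeta-\xi$. Then $\|\xi\|_q=1$, $|v_i|=|\xi_i|^{q-1}$, and $v\cdot\delta=-D$. Taylor's formula for $|\cdot|^q$ gives
$$|\zeta_i|^q\ge|\xi_i|^q+qv_i\delta_i+c\,(|\xi_i|+|\delta_i|)^{q-2}\delta_i^2.$$
Summing over $i$, we obtain
$$\sum_i(|\xi_i|+|\delta_i|)^{q-2}\delta_i^2\le CD.\tag{4}$$

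If $q\le2$, then (4) implies $|\delta|^2\le CD$, and the claim follows from the Cauchy–Schwarz inequality.

If $q>2$, then (4) implies $|v_i|\delta_i^2\le CD$ and $|\delta_j|^q\le CD$. Consequently,
$$|v_i|\,|\operatorname{Cov}(\zeta_i,\zeta_j)|\le(\mathbb Ev_i^2\delta_i^2)^{1/2}(\mathbb E\delta_j^2)^{1/2}\le C(\mathbb ED)^{1/2+1/q}.$$

It remains to improve this for $q>2$ and $m=2$. We may assume $|v_1|\ge|v_2|$. Since $v_1\delta_1=-D-v_2\delta_2$, we have
$$|v_1|\,|\operatorname{Cov}(\zeta_1,\zeta_2)|\le|\operatorname{Cov}(D,\zeta_2)|+|v_2|\,\mathbb E\delta_2^2\le C\,\mathbb ED.\qquad\square$$

For $s\in(0,1/2]$, define
$$\Lambda(s)=\begin{cases}1&\text{if }p=1,\\ s^{1/2-1/p}&\text{if }1<p<2\text{ and }m\ge3,\\ \log(1/s)&\text{in the other cases with }1<p<\infty,\\ s^{-1}&\text{if }p=\infty,\\ s^{-1/2}&\text{in the Euclidean setting},\end{cases}\tag{5}$$
where the first four lines refer to the $p$-setting. Put $\Lambda^+(s)=\Lambda(s)\log(1/s)$ in the second case, and $\Lambda^+=\Lambda$ in all others.

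**Proposition 1.** Let $s\in(0,1/2]$, $N\in\mathbb N$, and $\operatorname{Lip}(f)\le1$. There is a $\Phi\in\mathcal V(\Psi_N)$ with
$$\operatorname{Lip}(\Phi)\le1+s\qquad\text{and}\qquad\|f-\Phi\|\le C\Lambda^+(s)/N.$$

*Proof.* In the $p$-setting, we treat the components separately and may assume $d=1$. For $p=1$, take $\Phi=I_Nf$ and use (c).

For $p=\infty$, the function $g=f*\varrho_\sigma$ satisfies $\partial_vg\le1$ and $|\partial_i\partial_jg|\le1/\sigma$. Lemma 2 with $\sigma=C/(Ns)$ gives the claim.

In the Euclidean setting, suppose first that $f$ is scalar, and again let $g=f*\varrho_\sigma$. For $|v|=1$, we have $|\nabla f-v|^2\le2(1-\partial_vf)$. Since $\partial_i\partial_jg=(\partial_if-v_i)*\partial_j\varrho_\sigma$, Jensen's inequality yields
$$|\partial_i\partial_jg|\le\sigma^{-1}\sqrt{2(1-\partial_vg)}.$$
The left-hand side of (3) is therefore at most
$$\sup_{D\ge0}\Big(1-D+\frac{C\sqrt D}{N\sigma}\Big)\le1+\frac C{(N\sigma)^2}.$$
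Lemma 2 with $\sigma=C/(N\sqrt s)$ settles the scalar case. The rule $f\mapsto\Phi$ is linear. For vector-valued $f$, we apply it componentwise and use the scalar bounds for $y\cdot f$, where $y$ ranges over the unit sphere.

It remains to treat the $p$-setting with $1<p<\infty$. Let $L=1+s/2$ and $a>0$, write $r=\|x\|_p$, and define
$$K(x)=L\big(r-a\log(1+r/a)\big),\qquad g(x)=-a\log\Big(a^{-m}\int_{\mathbb R^m}e^{-(f(y)+K(x-y))/a}\,dy\Big).$$
The substitution $y=x-az$ gives
$$e^{(f(x)-g(x))/a}=\int e^{(f(x)-f(x-az))/a}\,(1+\|z\|_p)^L\,e^{-L\|z\|_p}\,dz.$$
As $\operatorname{Lip}(f)\le1$, this integral lies between $c$ and $Cs^{-m-2}$. Hence
$$|f-g|\le Ca\log(1/s).\tag{6}$$

The function $K$ is $C^1$, with $\partial_iK=L\operatorname{sgn}(x_i)|x_i|^{p-1}r^{2-p}/(r+a)$. It follows that
$$\|\nabla K\|_q=\frac{Lr}{r+a}\qquad\text{and}\qquad|\partial_j\partial_iK|\le\frac C{r+a}\quad\text{for }i\ne j.\tag{7}$$
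Fix $x$. Let $y$ be random, with density proportional to the integrand defining $g(x)$, and put $\zeta=\nabla K(x-y)/L$. Exponential decay permits differentiation under the integral, which gives
$$\nabla g(x)=L\,\mathbb E\zeta,\qquad\partial_i\partial_jg(x)=\mathbb E\,\partial_i\partial_jK(x-y)-\frac{L^2}a\operatorname{Cov}(\zeta_i,\zeta_j)\quad\text{for }i\ne j.$$
Let $\|v\|_p=1$ and $D=1-v\cdot\zeta\in[0,2]$. By (7), $D\ge a/(\|x-y\|_p+a)$, and therefore $|\partial_i\partial_jK(x-y)|\le CD/a$. Together with Lemma 3, this bounds the left-hand side of (3) by
$$L-\mathbb ED+\frac{C_2}{Na}(\mathbb ED)^\theta$$
for a constant $C_2$.

Choose $a=C_2(s/2)^{\theta-1}/N$. Since $(s/2)^{1-\theta}(\mathbb ED)^\theta\le s/2+\mathbb ED$, inequality (3) holds with $1+s$ on the right. Lemma 2 and (6) complete the proof, because $\theta-1=1/2-1/p$ whenever $\theta<1$. $\square$

## 4 Lower Bounds

By Lemma 1(ii), we may replace $\varepsilon$ with a constant multiple and prove all lower bounds under the following hypothesis:
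$$\text{for every }f\text{ with }\operatorname{Lip}(f)\le1\text{, some }\Phi\in\mathcal V(\Psi)\text{ has }\|f-\Phi\|\le\varepsilon\text{ and }\operatorname{Lip}(\Phi)\le1+\eta.\tag{8}$$
The replacement affects only the constants. We will repeatedly use the fact that, by the divergence theorem, every Lipschitz function $w$ satisfies
$$\Big|\int_{\mathcal I}\partial_vw\Big|\le C|v|\,\|w\|.\tag{9}$$

### 4.1 Arbitrary Hidden Layers

Linear regions can be arbitrarily thin. We therefore use test functions whose derivatives are controlled only along the longest axis of each region.

**Lemma 4.** Let $P=\mathcal P(\Psi)$ and $\mathcal Q=[1/4,3/4]^m$. There are finitely many closed convex sets $T\subseteq\mathcal Q$ with disjoint interiors, unit vectors $\tau_T$, and functions $\psi_T:\mathbb R^m\to[0,1]$ such that:

(i) $\Psi$ is affine on $T$, and $\psi_T$ vanishes outside $T$;

(ii) $\psi_T$ has bounded derivatives of all orders in direction $\tau_T$, and $|\partial_{\tau_T}\psi_T|\le CP^{1/m}$;

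(iii) $\sum_T\int\psi_T\ge2^{-2m-1}$.

*Proof.* Intersect the linear regions with $\mathcal Q$, and keep the intersections $T$ of volume at least $|\mathcal Q|/(2P)$. These cover at least half of $\mathcal Q$.

Choose $\alpha,\beta\in T$ at maximal distance, and let $\tau_T$ be the direction of $\beta-\alpha$. Then $|\beta-\alpha|\ge|T|^{1/m}\ge cP^{-1/m}$. By convexity, the sets
$$T_s=\tfrac12\big(T+\alpha+s(\beta-\alpha)\big),\qquad s\in[0,1],$$
are contained in $T$. Fix a smooth probability density $\varphi$ with support in $(0,1)$, and set $\psi_T=\int\varphi(s)\mathbf 1_{T_s}\,ds$. This is a one-dimensional mollification of $\mathbf 1_{T_0}$ in direction $\tau_T$ at scale $|\beta-\alpha|/2$, which gives (ii). Finally, $\int\psi_T=2^{-m}|T|$ gives (iii). $\square$

The next lemma says that, when a gradient is tested against a fixed function, its components along a few random directions control the result. Set
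$$\gamma_1(t)=t^{-1/4},\qquad\gamma_2(t)=\sqrt{\log(1/t)},\qquad\gamma_3(t)=1.$$

**Lemma 5.** Let $1\le\ell\le\min\{3,m-1\}$ and $t\in(0,1/2]$. For an orthonormal system $U=(u_1,\dots,u_\ell)$ and $F\in L_2(\mathbb R^m)$, define
$$[F]_U^2=\int|\hat F(\xi)|^2\,\frac{|\xi|^2}{t|\xi|^2+\sum_i(u_i\cdot\xi)^2}\,d\xi.$$
Then, for every compactly supported Lipschitz function $w$ and every $j$,
$$\Big|\int F\,\partial_jw\Big|\le[F]_U\Big(t\|\nabla w\|_{L_2}^2+\sum_i\|\partial_{u_i}w\|_{L_2}^2\Big)^{1/2}.\tag{10}$$
If $U$ is uniformly distributed, then $\mathbb E[F]_U\le C\gamma_\ell(t)\|F\|_{L_2}$.

*Proof.* Inequality (10) follows from Plancherel's theorem and the Cauchy–Schwarz inequality.

For fixed $\xi\ne0$, the variable $X=(\sum_i(u_i\cdot\xi)^2)^{1/2}/|\xi|$ is distributed as the length of the first $\ell$ coordinates of a uniform unit vector. Hence $\mathbb P(X\le s)\le Cs^\ell$. A dyadic decomposition gives
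$$\mathbb E\frac1{t+X^2}\le Ct^{\ell/2-1}+C\sum_{k:\ \sqrt t\le2^{-k}\le1}2^{k(2-\ell)}\le C\gamma_\ell(t)^2.$$
Fubini's theorem and Jensen's inequality finish the proof. $\square$

We can now prove the main result.

**Theorem 1.** Consider the Euclidean setting and put $\ell=\min\{m,d,4\}-1$. Let $P(\varepsilon,\eta)$ be the minimum of $\mathcal P(\Psi)$ over all $(\varepsilon,\eta)$-sufficient hidden layers $\Psi$. There is a constant $t_0>0$ such that, for $t=\varepsilon+\eta\le t_0$,
$$c\,\big(\varepsilon\sqrt t\,\gamma_\ell(t)\big)^{-m}\le P(\varepsilon,\eta)\le C\,\big(\varepsilon\sqrt t\big)^{-m}.$$
In particular, $P(\varepsilon,0)\asymp\varepsilon^{-3m/2}$ for $m,d\ge4$, and $P(\varepsilon,0)\ge c\,\varepsilon^{-5m/4}$ for all $m,d\ge2$.

*Proof.* The upper bound follows from Proposition 1 with $s=c_0t$, Lemma 1(i), and $\mathcal P(\Psi_N)\le m!\,N^m$.For the lower bound, assume (8) and put $P=\mathcal P(\Psi)$. With the objects from Lemma 4, define a matrix field and a vector field by
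$$S=\sum_T\psi_T\,\tau_T\tau_T^{\mathsf T},\qquad Y=\sum_T(\partial_{\tau_T}\psi_T)\,\tau_T.$$
Both depend only on $\Psi$ and are supported in $\mathcal Q$. They satisfy
$$0\preceq S\preceq I\ \text{ a.e.},\qquad\int\operatorname{tr}S\ge2^{-2m-1},\qquad\|Y\|_{L_2}\le CP^{1/m}.\tag{11}$$

*Step 1: The target.* Let $(u_1,\dots,u_\ell,\omega)$ be orthonormal, let $b\in[0,2\pi]$, and let $a\ge\varepsilon$. Set
$$\Theta(x)=\sin(\omega\cdot x/a+b),\qquad\Theta^*(x)=\cos(\omega\cdot x/a+b),$$
and
$$f(x)=(u_1\cdot x,\dots,u_\ell\cdot x,\,a\Theta(x),\,0,\dots,0).$$
Then $\operatorname{Lip}(f)\le1$. Take $\Phi$ from (8), and put $g=\Phi_{\ell+1}$ and $w=g-a\Theta$, so that $\|w\|\le\varepsilon$.

*Step 2: The error is almost constant along each $u_i$.* Almost everywhere, $(\partial_{u_i}\Phi_i)^2+(\partial_{u_i}g)^2\le(1+\eta)^2$. Since $\partial_{u_i}\Theta=0$ and $\partial_{u_i}f_i=1$, we obtain
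$$(\partial_{u_i}w)^2\le4(1+\eta-\partial_{u_i}\Phi_i)=4\eta+4\,\partial_{u_i}(f_i-\Phi_i).$$
By (9), $\int_{\mathcal I}(\partial_{u_i}w)^2\le Ct$.

Fix $\chi\in C_c^\infty((0,1)^m)$ equal to one near $\mathcal Q$, and set $w_1=\chi w\Theta$ and $w_2=\chi w\Theta^*$. Using $|w|\le\varepsilon\le a$ and $|\nabla w|\le3$, we get
$$t\|\nabla w_k\|_{L_2}^2+\sum_i\|\partial_{u_i}w_k\|_{L_2}^2\le Ct\qquad\text{for }k=1,2.\tag{12}$$

*Step 3: Using that $g$ is affine on each region.* Fix $T$ and abbreviate $\tau=\tau_T$ and $\psi=\psi_T$. Integration by parts along lines parallel to $\tau$ gives $\int g\,\partial_\tau^2(\psi\Theta)=0$. Therefore,
$$\int w\,\partial_\tau^2(\psi\Theta)=-\int a\Theta\,\partial_\tau^2(\psi\Theta)=\frac{(\tau\cdot\omega)^2}a\int\psi\Theta^2.$$
Expanding the derivative on the left and integrating the first two terms by parts, we also have
$$\int w\,\partial_\tau^2(\psi\Theta)=-\int\partial_\tau\psi\,\partial_\tau w_1-\frac{2\,\tau\cdot\omega}a\int\psi\,\partial_\tau w_2-\frac{(\tau\cdot\omega)^2}{a^2}\int\psi\,w\Theta.$$
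Summation over $T$ yields
$$\frac1a\int\Theta^2\,\omega^{\mathsf T}S\omega=-\int Y\cdot\nabla w_1-\frac2a\int S\omega\cdot\nabla w_2-\frac1{a^2}\int w\Theta\,\omega^{\mathsf T}S\omega.$$
We multiply by $a$ and apply (10)–(12) to obtain
$$\int\Theta^2\,\omega^{\mathsf T}S\omega\le C\sqrt t\,\Big(a\sum_j[Y_j]_U+\sum_{i,j}[S_{ij}]_U\Big)+\frac\varepsilon a.\tag{13}$$

*Step 4: Averaging.* Inequality (13) no longer involves $\Phi$, and it holds for every orthonormal system and every phase $b$. Choose these uniformly and independently. Then $\mathbb E\,\Theta^2\omega^{\mathsf T}S\omega=\operatorname{tr}S/(2m)$ pointwise. Lemma 5 and (11) now give
$$c_1:=\frac{2^{-2m-2}}m\le C\sqrt t\,\gamma_\ell(t)\,\big(aP^{1/m}+1\big)+\frac\varepsilon a.$$
Take $a=4\varepsilon/c_1$, and take $t_0$ so small that $C\sqrt t\,\gamma_\ell(t)\le c_1/4$. It follows that $\varepsilon\sqrt t\,\gamma_\ell(t)\,P^{1/m}\ge c$. $\square$

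Theorem 1 covers, in particular, networks that realize linear finite elements [9]. For $m,d\ge4$, no fixed triangulation with fewer than $c\varepsilon^{-3m/2}$ simplices permits exact Lipschitz control, however graded or anisotropic it is.

The theorem also restricts scalar approximation. Let $m\ge4$ and $p=2$, and suppose that a *linear* rule $f\mapsto\Phi$, such as interpolation, achieves (8) for scalar functions. The projection argument in the proof of Proposition 1 shows that it achieves (8), with error $2\varepsilon$, in the Euclidean setting with $d=4$. For $\eta=0$, it therefore needs $c\varepsilon^{-3m/2}$ regions. In contrast, the nonlinear rule in Proposition 1 needs only $O(\varepsilon^{-m}\log^m(1/\varepsilon))$.

### 4.2 Spike Networks

Across a facet $F$ between two simplices, the gradient of a scalar spike network jumps by a vector $J_F$ normal to $F$. By (b), $J_F$ is a multiple of some $e_i$ or $e_i-e_j$. For every $\vartheta\in C_c^\infty((0,1)^m)$, integration by parts gives
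$$\Big|\int g\,\partial_1\partial_j\vartheta\Big|\le\|\vartheta\|\sum_F\operatorname{area}(F)\,|J_F\cdot e_1|,\tag{14}$$
where the sum runs over the facets that meet the support of $\vartheta$.

We apply (14) to plane waves and to a cone. In this subsection, $v=e_1-e_2$.

**Lemma 6.** There is a constant $A\ge1$ such that the following holds with $a=A\varepsilon$. Let $j\in\{1,\dots,m\}$, and let $\kappa\in\mathbb R^m$ satisfy $\kappa_1,\kappa_j\ge a$. Let $f$ be the sum of an affine function and $a\sin(\kappa\cdot x/a)$. If $g$ is a scalar spike network of resolution $N$ with $\|f-g\|\le\varepsilon$, then
$$\kappa_1\kappa_j\le C\varepsilon N\int_{\mathcal I}|L-\partial_vg|\qquad\text{for every }L\in\mathbb R.$$

*Proof.* Inspection of the possible normals shows that $|J_F\cdot e_1|\le|J_F\cdot v|$. The latter is at most the sum of the values of $|L-\partial_vg|$ on the two adjacent simplices. The area of $F$ is at most $CN$ times the volume of either simplex. Hence the right-hand side of (14) is at most $CN\|\vartheta\|\int_{\mathcal I}|L-\partial_vg|$.

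Fix a nonzero, nonnegative $\chi\in C_c^\infty((0,1)^m)$, and take $\vartheta=\chi\sin(\kappa\cdot x/a)$. Since $\kappa_1,\kappa_j\ge a$, we have
$$\Big|\int f\,\partial_1\partial_j\vartheta\Big|=\frac{\kappa_1\kappa_j}a\int\chi\sin^2(\kappa\cdot x/a)\ge\frac{c\,\kappa_1\kappa_j}a$$
and
$$\Big|\int(f-g)\,\partial_1\partial_j\vartheta\Big|\le\frac{C\varepsilon\,\kappa_1\kappa_j}{a^2}.$$
For large $A$, the second bound is at most half of the first, and the claim follows. $\square$

**Lemma 7.** Let $m=2$, $1<p<\infty$, $x_0=(0,1)$, and $f(x)=\|x-x_0\|_p$. Let $g$ be a scalar spike network of resolution $N\ge1/(4\varepsilon)$ with $\|f-g\|\le\varepsilon$ and, in the $p$-setting, $\operatorname{Lip}(g)\le1+\eta$. If $t$ is sufficiently small, then $N\ge c\,\varepsilon^{-1}\log(1/t)$.

*Proof.* Consider the sector $\mathcal C=\{x:x_1>0,\ x_1/2\le1-x_2\le2x_1\}$ and its pieces
$$\mathcal C_R=\{x\in\mathcal C:R/2\le f(x)\le R\},\qquad 0<R\le1.$$
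Put $u(x)=(x-x_0)/f(x)$ and $D(x)=1+\eta-u(x)\cdot\nabla g(x)\ge0$. Let $R_0=\varepsilon/t$. Along almost every ray from $x_0$, the integral of $D$ up to distance $R_0$ is at most $\eta R_0+2\varepsilon\le3\varepsilon$. In polar coordinates, this gives
$$\sum_{R\in\{R_0,\,R_0/2,\,\dots\}}\frac1R\int_{\mathcal C_R}D\le C\varepsilon.\tag{15}$$
We show that each term with $R\ge C\varepsilon$ is at least $c/N$.

Fix a nonzero, nonnegative, smooth function supported in the interior of $\mathcal C_1$, and let $\vartheta$ be its dilation by $R$ about $x_0$. Since $R\ge C\varepsilon\ge C/(4N)$ with $C$ large, all triangles meeting the support of $\vartheta$ lie in $\mathcal C_R$. On $\mathcal C_R$, we have $\partial_1^2f\ge c/R$. Therefore,
$$\int g\,\partial_1^2\vartheta\ge\int\vartheta\,\partial_1^2f-C\varepsilon\ge cR.\tag{16}$$

For a triangle $T\subseteq\mathcal C_R$, let $D_T$ be the continuous extension of $D$ from its interior. The second derivatives of $D_T$ are $O(R^{-2})$, so $D_T$ is within $C(NR)^{-2}$ of an affine function that is nonnegative on $T$. The maximum of such a function is at most three times its mean. Thus
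$$\max_TD_T\le CN^2\int_TD+C(NR)^{-2}.$$
On $\mathcal C$, we have $u_1\ge c$ and $u_2\le-c$. Hence, for a point $z$ on the common edge $F$ of triangles $T$ and $T'$,
$$|J_F|\le C|J_F\cdot u(z)|\le C\big(D_T(z)+D_{T'}(z)\big).$$
There are $O(N^2R^2)$ triangles in $\mathcal C_R$. Combining the last two estimates with (14) and (16) yields
$$cR\le CN\int_{\mathcal C_R}D+C/N.$$
The last term can be absorbed on the left, so $R^{-1}\int_{\mathcal C_R}D\ge c/N$.

For small $t$, at least $c\log(1/t)$ terms in (15) have $R\ge C\varepsilon$. This proves the lemma. $\square$

Together with Proposition 1, these lemmas give the trade-off between resolution, accuracy, and Lipschitz constant. The table in the introduction is the case $\eta=0$.

**Theorem 2.** Consider any of the settings in (5). There is a constant $t_0>0$ such that the following statements hold for $t=\varepsilon+\eta\le t_0$.

(i) If $N\ge C\Lambda^+(t)/\varepsilon$, then $\Psi_N$ is $(\varepsilon,\eta)$-sufficient.

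(ii) If $\Psi_N$ is $(\varepsilon,\eta)$-sufficient, then $N\ge c\Lambda(t)/\varepsilon$.

*Proof.* Statement (i) follows from Proposition 1 with $s=c_0t$ and Lemma 1(i).

For (ii), assume (8). In the $p$-setting, we use scalar targets and denote the approximating network by $g$. The number $a=A\varepsilon$ is as in Lemma 6, and the requirement $\kappa_1,\kappa_j\ge a$ holds below once $t_0$ is small.

*The case $p=1$.* Take $f(x)=\operatorname{dist}(x_1,\mathbb Z/N)$. Since $g$ is affine between $0$ and $e_1/N$, we get $N\ge1/(4\varepsilon)$. This argument applies to every $p$.

*The case $p=\infty$.* Take $\kappa=(e_1+e_2)/2$ and
$$f(x)=(x_1-x_2)/2+a\sin(\kappa\cdot x/a).$$
Then $\|\nabla f\|_1=1$ and $\partial_vf=1$. The function $1+\eta-\partial_vg$ is nonnegative, and its integral is at most $Ct$ by (9). Lemma 6 with $j=1$ gives $1\le C\varepsilon Nt$.

*The case $1<p<2$ and $m\ge3$.* Take $\kappa=\sqrt t\,(e_1+e_2)+t^{1/q}e_3$ and
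$$f(x)=\beta(x_1-x_2)+a\sin(\kappa\cdot x/a),\qquad\beta=(1-Bt)\,2^{-1/q}.$$
As $q>2$, we have $|\beta+z|^q+|\beta-z|^q\le2\beta^q+Cz^2$ for $\beta,|z|\in[0,1]$. Hence
$$\|\nabla f\|_q^q\le(1-Bt)^q+Ct\le1$$
if the constant $B$ is large and $t\le1/B$. Moreover, $\partial_vf=(1-Bt)\|v\|_p$. The function $(1+\eta)\|v\|_p-\partial_vg$ is nonnegative, with integral at most $Ct$ by (9). Lemma 6 with $j=3$ gives $t^{1/2+1/q}\le C\varepsilon Nt$, which is the claim.

*The other cases with $1<p<\infty$.* Take $f(x)=\|(x_1,x_2-1)\|_p$. On the face $x_3=\dots=x_m=0$, the function $g$ is a spike network in two variables, so Lemma 7 applies.

*The Euclidean setting.* Take $\kappa=(e_1+e_2)/\sqrt2$ and
$$f(x)=\big(v\cdot x/\sqrt2,\ a\sin(\kappa\cdot x/a),\ 0,\dots,0\big).$$
Step 2 in the proof of Theorem 1 shows that $\int_{\mathcal I}(\partial_v\Phi_2)^2\le Ct$. Lemma 6, applied to $\Phi_2$ with $j=1$ and $L=0$, gives $1\le C\varepsilon N\sqrt t$. $\square$

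The networks in (i) can be given quantized weights. Indeed, rounding the coefficients of the spike functions to multiples of $c\varepsilon/N$ changes the network and its Lipschitz constant by at most $Cc\varepsilon$. For small $c$, the margins in (2) absorb this change.

## 5 Exact Lipschitz Control at Optimal Connectivity

For spike networks, connectivity and number of regions have the same order. We now show that Theorem 1 cannot be strengthened to a bound on connectivity. We replace the spike function with an accurate approximation of a smooth sampling kernel, and share its computation among translates with disjoint supports.

**Theorem 3.** In each setting and for every $\varepsilon\in(0,1]$, there are $(\varepsilon,0)$-sufficient hidden layers $\Psi$ with $\mathcal M(\Psi)\le C\varepsilon^{-m}$, at most $C\varepsilon^{-m}$ outputs, and depth depending only on $m$. Conversely, for small $\varepsilon$, all $(\varepsilon,1)$-sufficient hidden layers satisfy $\mathcal M(\Psi)\ge c\varepsilon^{-m}$.

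*Proof.* Fix real Schwartz functions $h$ and $\psi$ on $\mathbb R^m$ as follows. The function $h$ is a probability density, and $\hat h$ is supported in $[-1/4,1/4]^m$. The function $\hat\psi$ equals one on this cube and is supported in $[-1/2,1/2]^m$. Here the Fourier kernel is $e^{-2\pi i\xi\cdot x}$.

Let $N$ be large, and put $R=\lceil N^{1/4}\rceil$ and $\delta=R^{-m-8}$. By Lemma 8 in the appendix, there is a network $\tilde\psi$ of bounded depth and connectivity $O(R^{2m+1})$ such that
$$|\tilde\psi-\psi|+|\nabla(\tilde\psi-\psi)|\le\delta\qquad\text{a.e. on }[-2R,2R]^m.$$
Define
$$\beta(y)=2\delta\,(R+1-\|y\|_\infty)_++(1+\sup|\psi|)\,(R-\|y\|_\infty)_+,$$
$$\psi^*=\max\{-\beta,\min\{\beta,\tilde\psi\}\}.$$
For large $N$, we have $|\psi|+|\nabla\psi|\le\delta$ wherever $\|y\|_\infty\ge R-1$. Hence $\psi^*=\tilde\psi$ for $\|y\|_\infty\le R$, and $\psi^*=0$ for $\|y\|_\infty\ge R+1$. In between, $\psi^*$ and its gradient are $O(\delta)$. The rapid decay of $\psi$ therefore gives, for almost every $y$,
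$$\sum_{k\in\mathbb Z^m}\big(|\psi^*-\psi|+|\nabla(\psi^*-\psi)|\big)(y-k)\le CR^m\delta\le CN^{-2}.\tag{17}$$

The outputs of $\Psi$ are the $O(N^m)$ functions $\psi^*(Nx-k)$ with $k\in\{-R-1,\dots,N+R+1\}^m$. To compute them, let $z$ be the $8R$-periodic triangle wave that is the identity on $[-2R,2R]$, applied coordinatewise. For each $j\in\{0,\dots,8R-1\}^m$, compute
$$U_j(x)=\tilde\psi(z(Nx-j))\qquad\text{for }x\in\mathcal I.$$
Altogether, this takes $O(R^m(N/R+R^{2m+1}))=O(N^m)$ weights.

If $k\equiv j$ modulo $8R$, then $U_j(x)=\tilde\psi(Nx-k)$ wherever $\beta(Nx-k)>0$. Thus $\psi^*(Nx-k)$ is obtained by clipping $U_j(x)$ at $\pm\beta(Nx-k)$, which takes $O(1)$ further weights. In total, the depth is bounded and $\mathcal M(\Psi)=O(N^m)$.

Now let $\operatorname{Lip}(f)\le1$. After subtracting $f(0)$, we may assume $|f|\le C$ on $\mathbb R^m$. The mapping $g=f*(N^mh(N\cdot))$ satisfies $\operatorname{Lip}(g)\le1$ and $\|f-g\|\le C/N$. The sampling theorem, applied to translates of $h$, gives
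$$g(x)=\sum_kg(k/N)\,\psi(Nx-k).$$
Set $\Phi(x)=\sum_kg(k/N)\,\psi^*(Nx-k)$, which belongs to $\mathcal V(\Psi)$. By (17),
$$\|\Phi-g\|+\operatorname{Lip}(\Phi-g)\le C/N.$$
Lemma 1(i) with $N=\lceil C/\varepsilon\rceil$ proves the first claim.

For the converse, choose at least $c\varepsilon^{-m}$ points of $\mathcal I$ at mutual distance at least $4C_1\varepsilon$. Every assignment of the values $\pm2C_1\varepsilon$ to these points extends to a scalar $1$-Lipschitz function. By Lemma 1(ii), the span of the constants and the outputs of $\Psi$ realizes every sign pattern on the points. Its dimension is therefore at least $c\varepsilon^{-m}$. That dimension is also at most $\mathcal M(\Psi)+1$. $\square$

## Appendix A Auxiliary Results

The following lemma is a bounded-depth variant of the constructions in [8, 17].

**Lemma 8.** Let $\psi$ be a real Schwartz function on $\mathbb R^m$, and let $b\in\mathbb N$. For all sufficiently large $R\in\mathbb N$, there is a ReLU neural network $\tilde\psi$ of depth $O(1)$ and connectivity $O(R^{2m+1})$ such that
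$$|\tilde\psi-\psi|+|\nabla(\tilde\psi-\psi)|\le R^{-b}\qquad\text{a.e. on }[-2R,2R]^m.$$
The implied constants depend only on $\psi,b,m$.

*Proof.* In this proof, error bounds refer to both values and first derivatives.

Let $u(x)=x(1-x)$ on $[0,1]$, and let $\bar u$ be its piecewise linear interpolant at the points $j/R$. Let $z$ be piecewise linear with the same nodes, taking the values $0$ and $1$ alternately. Then $u=\bar u+R^{-2}u\circ z$. Iteration gives
$$u-\sum_{i=0}^{K-1}R^{-2i}\,\bar u\circ z^{\circ i}=R^{-2K}\,u\circ z^{\circ K}.$$
Thus $x^2$ is approximated on $[0,1]$ with error $R^{-K}$, depth $O(K)$, and connectivity $O(KR)$. Using $4xy=|x+y|^2-|x-y|^2$, rescaling, and iterating, we approximate the product of any fixed number of variables in $[-1,1]$ with error $O(R^{-K})$ and the same orders of depth and connectivity.

For $j\in\mathbb Z^m$ with $\|j\|_\infty\le2R^2$, let $T_j$ be the Taylor polynomial of $\psi$ of degree $b+1$ at $j/R$. On $[-2R,2R]^m$, the function
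$$\sum_jT_j(y)\prod_{i=1}^m(1-|Ry_i-j_i|)_+$$
approximates $\psi$ with error $O(R^{-b-1})$. It is unchanged if each factor $y_i-j_i/R$ in $T_j$ is clipped to $[-1,1]$. It is then a linear combination, with bounded coefficients, of $O(R^{2m})$ products of at most $m+b+1$ factors. Each factor takes values in $[-1,1]$, is $R$-Lipschitz, and is computed with $O(1)$ weights.

Replace each product with its approximation for $K=2m+b+2$. The additional error is $O(R^{2m+1-K})=O(R^{-b-1})$, and the connectivity is $O(R^{2m+1})$. $\square$

## References

[1] C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. In *Proceedings of the International Conference on Machine Learning*, 2019.

[2] I. Babuška and M. Suri. On locking and robustness in the finite element method. *SIAM J. Numer. Anal.*, 29:1261–1293, 1992.

[3] B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. In *Advances in Neural Information Processing Systems*, volume 31, 2018.

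[4] C. Caillaud and A. Chambolle. Error estimates for finite differences approximations of the total variation. *IMA J. Numer. Anal.*, 43, 2023.

[5] P. Choné and H. Le Meur. Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. *Numer. Funct. Anal. Optim.*, 22:529–547, 2001.

[6] K. J. Falconer. Continuity properties of $k$-plane integrals and Besicovitch sets. *Math. Proc. Cambridge Philos. Soc.*, 87:221–226, 1980.

[7] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 76:110–125, 1988.

[8] I. Gühring, G. Kutyniok, and P. Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. *Anal. Appl.*, 18:803–859, 2020.

[9] J. He, L. Li, J. Xu, and C. Zheng. ReLU deep neural networks and linear finite elements. *J. Comput. Math.*, 38:502–527, 2020.

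[10] R. Hong and A. Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335, 2024.

[11] J. Kristensen and F. Rindler. Piecewise affine approximations for functions of bounded variation. arXiv:1211.1792, 2012.

[12] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103:127–152, 2005.

[13] D. Perekrestenko, L. Eberhard, and H. Bölcskei. High-dimensional distribution generation through deep neural networks. *Partial Differ. Equ. Appl.*, 2, 2021.

[14] E. Riegler, A. Bühler, Y. Pan, and H. Bölcskei. Generating rectifiable measures through ReLU neural networks. arXiv:2412.05109, 2024.

[15] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

[16] Y. Yang, Z. Li, and Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145:144–154, 2022.

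[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

[18] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Proceedings of the Conference on Learning Theory*, 2018.
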